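# Diffusion k-Means as a Curvature Flow: Convergence of Lloyd's Algorithm and of Multiphase Thresholding on Flat Tori without an Energy Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafon and Lee proposed to coarse-grain a data set by running k-means in diffusion space. We determine what this algorithm does at small diffusion times, for uniformly distributed data on a flat torus of dimension d ≥ 2. For any number of clusters and any initialization with bounded rescaled normalized cut, the iterates converge along a subsequence, for all time, to a weak solution of a geometric flow. This flow is the gradient flow of the normalized cut.

The only multiphase convergence theorems of this kind known to us assume that no interfacial energy is lost in the limit. We make no such assumption. The same proof shows that the multiphase thresholding scheme of Merriman, Bence and Osher converges along a subsequence to a rectifiable Brakke flow. We do not prove that the limits are unique or have integer multiplicities.

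**Index Terms:** Clustering, Diffusion maps, Quantization, Normalized cuts, Thresholding, Mean curvature flow, Varifolds

## I. Introduction

In [1], Lafon and Lee showed that a partition with small quantization distortion in diffusion space yields an accurate coarse-grained random walk. To reduce the distortion they used Lloyd's algorithm [2]. Their theorem justifies the objective. It leaves open how the algorithm moves the clusters and what kind of partition it stops at.

Earlier work mostly concerns the objective and its minimizers. Weighted kernel k-means is related algebraically to the normalized cut [3], [4]. Minimizers of balanced graph cuts have continuum limits [5], and a semidefinite relaxation of diffusion k-means recovers well-separated manifolds [6].

We study the iteration itself. It turns out to be a relative of the thresholding scheme of Merriman, Bence and Osher (MBO) [7], in the form given by Esedoḡlu and Otto [8]. That scheme diffuses the indicator function of each phase and gives each point to the phase with the best score.

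For two phases, a comparison principle yields convergence to mean curvature flow [9], [10], also on graphs [11]. There is no such principle for three or more phases. Laux and Otto proved convergence in that case [12], [13], assuming that the time-integrated discrete energies converge to the energy of the limiting partition. Bulk forces are treated under the same hypothesis in [14]. The hypothesis concerns the whole unknown evolution, and it excludes interfaces that collapse onto one another. Multiphase flows have been constructed without it [15], [16], but by a different approximation.

| Result | Phases | Energy convergence assumed? | Limit |
|---|---|---|---|
| Thresholding [9], [10], [11] | 2 | no | level-set flow |
| Thresholding, general tensions [12], [13] | any | yes | BV or Brakke solution |
| Thresholding, tensions $a_i+a_j$ (Theorem 4) | any | no | rectifiable Brakke flow |
| Diffusion k-means (Theorem 3) | any | no | weak normalized-cut flow |

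TABLE I. Convergence results for diffusion-generated partitions

This paper makes two contributions, both on flat tori and along subsequences. The first is to identify the limit of diffusion k-means, started from bounded rescaled normalized cut, as the gradient flow of the normalized cut.

The second is to remove the energy hypothesis, for k-means and for the MBO scheme. We follow the plan of Ilmanen's theorem for the scalar Allen–Cahn equation [17]. His pointwise gradient bound comes from a maximum principle, which is unavailable here. We replace it by an inequality valid for sets, combined with Serre's compensated integrability [20].

Section II rewrites Lloyd's algorithm as thresholding. Section III states the results, and Section IV illustrates them. The proofs are in the Appendix.

## II. Diffusion k-means as a thresholding scheme

### A. Distortion and normalized cut

Let $\mathbb T$ be a rectangular flat torus of dimension $d\ge2$ and volume one. Functions on $\mathbb T$ are viewed as periodic functions on $\mathbb R^d$. Let $G_s$ be the kernel of $e^{s\Delta}$. The letters $Y,Y',Z$ denote independent standard Gaussian vectors. For $h>0$ put

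$$\varepsilon=\sqrt h,\qquad c_h=\sqrt\pi/\varepsilon,\qquad Kf=G_{h/2}*f=\mathbb E f(\cdot+\varepsilon Y).$$

The diffusion map at time $h/2$ is $\Psi(x)=G_{h/2}(x-\cdot)\in L^2(\mathbb T)$. For a partition $S_1,\dots,S_k$ with indicator functions $\chi_i$, define

$$V_i=\int\chi_i,\qquad u_i=K\chi_i,\qquad e_i=c_h\,u_i(1-u_i),\qquad E_i=\int e_i .$$

The centroid of $S_i$ is $u_i/V_i$, and $\|u_i\|_2^2=V_i-E_i/c_h$. The distortion of [1] is therefore

$$\mathcal D=\sum_i\int_{S_i}\|\Psi(x)-u_i/V_i\|_2^2\,dx=G_h(0)-k+\frac{N_h}{c_h},\qquad N_h=\sum_i\frac{E_i}{V_i}.\tag{1}$$

We call $N_h$ the rescaled normalized cut. Since

$$E_i=\tfrac{c_h}2\,\mathbb E\|\chi_i(\cdot+\sqrt2\varepsilon Z)-\chi_i\|_1\le \operatorname{Per}(S_i),\tag{2}$$

it is at most $\operatorname{Ncut}=\sum_i\operatorname{Per}(S_i)/V_i$.

### B. One step of the algorithm

Expanding the square shows that $c_h(\|\Psi(x)-u_i/V_i\|_2^2-G_h(0))$ equals

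$$g_i(x)=c_h\,a_i\,(1-2K^2\chi_i(x))-p_i,\qquad a_i=\frac1{V_i},\quad p_i=\frac{E_i}{V_i^2}.\tag{3}$$

Lloyd's algorithm thus produces partitions $\chi^0,\chi^1,\dots$ satisfying

$$x\in S_i^{n+1}\ \Longrightarrow\ g_i^n(x)=\min_j g_j^n(x).\tag{4}$$

Ties may be broken in any measurable way.

We also consider the *frozen scheme*, in which the $a_i$ are positive constants, $p_i=0$, and $N_h=\sum_i a_iE_i$. This is the scheme of [8] for surface tensions $a_i+a_j$. Equal weights give the MBO scheme. For three phases, all tensions satisfying the strict triangle inequalities have this form.

### C. Finite data sets

The iteration (4) is the large-sample limit of the algorithm on a graph.

*Proposition 1:* Draw $M$ independent uniform points in $\mathbb T$, with edge weights $G_\tau(x-y)$. Run Lloyd's algorithm for the untruncated diffusion map with $m$ steps of the walk, starting from the labels $\chi^0$. Put $h=2m\tau$. Fix $n$, and suppose the clusters of $\chi^0,\dots,\chi^n$ have positive volume. Almost surely, the fraction of points whose label after $n$ iterations differs from $\chi^n$ tends to zero as $M\to\infty$.

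*Proof:* By the uniform law of large numbers, the degrees divided by $M$ tend uniformly to 1. Likewise the Gram kernel of the graph diffusion map, with its constant coordinate included, tends uniformly to $G_h$. If the claim holds at one iteration, the squared distances to the centroids therefore converge uniformly.

For $i\ne j$, the function $g_i-g_j$ is real-analytic. It is nonconstant because $K$ is injective. Ties thus occupy a null set, and the claim holds at the next iteration. ■

## III. The limiting flow

### A. The law of motion

Let $\mathbf n$ be the normal pointing from $S_i$ into $S_j$, and let $\kappa=\operatorname{div}\mathbf n$. For smooth partitions, the flow moves this interface with normal speed

$$v\cdot\mathbf n=-\kappa+\frac{\operatorname{Per}(S_i)/V_i^2-\operatorname{Per}(S_j)/V_j^2}{1/V_i+1/V_j}.\tag{5}$$

At junctions, the tensions $1/V_i+1/V_j$ are in balance. This is the gradient flow of Ncut for the metric $\sum_iV_i^{-1}\int_{\partial S_i}|v|^2$.

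To pass through singularities, we record the boundary of cluster $i$ as a measure $\mu_{i,t}$, which may also contain collapsed interfaces. The definition follows the $L^2$-flows of [18], [19] and the phase transport condition of [16].

*Definition 2 (weak normalized-cut flow):* Consider partitions $\chi(t)$, finite measures $\mu_{i,t}$ and a vector field $v$. Put

$$a_i=1/V_i(t),\qquad p_i=\mu_{i,t}(\mathbb T)/V_i(t)^2,\qquad \mu_t=\sum_ia_i\mu_{i,t},\qquad \mu=\mu_t\,dt.$$

They form a weak normalized-cut flow if the following hold.

(a) $\chi$ is locally of bounded variation in space-time and locally $\frac12$-Hölder in $t\ge0$ with values in $L^1$. Also $\mu_{i,t}\ge|\nabla\chi_i(t)|$ for a.e. $t$.

(b) For a.e. $t$, the measure $\mu_t$ is $(d-1)$-rectifiable. We denote its unit normal by $\nu$.

(c) The field $v\in L^2(\mu)$ is parallel to $\nu$. For a.e. $t$ and all smooth $\xi$,
$$\int(I-\nu\otimes\nu):\nabla\xi\,d\mu_t-\sum_ip_i\int\chi_i\operatorname{div}\xi=-\int v\cdot\xi\,d\mu_t.\tag{6}$$

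(d) For $t>0$, the distribution $\partial_t\mu+\operatorname{div}(v\mu)$ is a locally finite measure, and $\partial_t\chi_i+v\cdot\nabla\chi_i=0$.

(e) For a.e. $s<t$, we have $\mu_t(\mathbb T)+\int_s^t\!\int|v|^2d\mu\le\mu_s(\mathbb T)$.

For a piecewise smooth partition with $\mu_{i,t}=|\nabla\chi_i(t)|$, conditions (c) and (d) reduce to (5) and the balance of tensions.

### B. Convergence

Each iteration is assigned the duration $h$. Set $\chi^h(t)=\chi^n$ for $(n-1)h\le t<nh$, and interpolate all other quantities in the same way.

*Theorem 3:* Fix $d\ge2$, $k\ge2$ and $N_0$. Let $h\to0$ along a sequence, and run diffusion k-means on $\mathbb T$ from partitions with $N_h\le N_0$. Along a subsequence:

- $\chi^h(t)\to\chi(t)$ in $L^1$, locally uniformly in $t\ge0$;
- $e_i^h\,dx\,dt\rightharpoonup\mu_{i,t}\,dt$;
- $\sum_ia_i^he_i^h(t)\,dx\rightharpoonup\mu_t$ for a.e. $t$.

The limit is a weak normalized-cut flow, and $\chi(0)$ is the limit of the initial partitions. The volumes $V_i(t)$ are bounded away from zero, and $\mu_t(\mathbb T)\le N_0$.

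By (2), any fixed partition into sets of positive volume and finite perimeter is admissible, with $N_0$ equal to its normalized cut.

*Theorem 4:* Run the frozen scheme on $\mathbb T$ from partitions with $N_h\le N_0$. Along a subsequence, the same convergences and properties (a)–(e) hold, with constant $a_i$ and $p_i=0$. In particular, $v$ is the mean curvature vector of $\mu_t$.

The measures converge for every $t$. They satisfy Brakke's inequality [24]: for all $0\le s<t$ and all smooth $\varphi\ge0$,

$$\int\varphi\,d\mu_t-\int\varphi\,d\mu_s\le\int_s^t\!\!\int\big(\partial_t\varphi+\nabla\varphi\cdot v-\varphi|v|^2\big)\,d\mu.\tag{7}$$

If the initial partition is fixed and has finite perimeter, then $\mu_0=\sum_ia_i|\nabla\chi_i^0|$.

### C. Why no energy hypothesis is needed

The main step concerns a single time. For a partition and positive weights $a_i$, define

$$\rho=\sum_ia_ie_i,\qquad A=2c_hh\sum_ia_i\nabla u_i\otimes\nabla u_i,\qquad T=\rho I-A.$$

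The tensor $T$ represents the first variation of the energy, up to a small error. Call a partition *$L$-thin* if it is locally constant outside a union of at most $L\varepsilon^{1-d}$ closed balls of radius $\varepsilon$.

*Theorem 5:* Let $h\to0$. Consider $L$-thin partitions, with weights in a fixed compact subset of $(0,\infty)$, such that

$$\Big|\int T:\nabla\xi\Big|\le L\big(\|\xi\|_\infty+\varepsilon\|\nabla^2\xi\|_\infty\big)\quad\text{for all smooth }\xi.\tag{8}$$

If $\rho\,dx\rightharpoonup\bar\mu$, then $\bar\mu$ is $(d-1)$-rectifiable and $A\,dx\rightharpoonup\nu\otimes\nu\,\bar\mu$, where $\nu$ is its normal.

Energy that disappears from the limiting partition therefore still lies on a surface, and it pulls on that surface like ordinary surface tension. We will see that Lloyd's iterates satisfy these hypotheses at most times.

## IV. Examples

### A. The output of the algorithm

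If the initial partitions in Theorem 3 are fixed points of Lloyd's algorithm, the proof gives $v=0$. Limits of outputs with bounded $N_h$ are thus critical for the normalized cut in the sense of (6). Their smooth interfaces of multiplicity one have constant mean curvature.

### B. Cluster volumes and angles

Suppose that three smooth interfaces of multiplicity one meet in the plane, and that cluster $i$ has opening angle $\theta_i$. The tension vectors form a triangle with sides $a_i+a_j$ and angles $\pi-\theta_i$. The half-angle formula gives

$$V_1\tan(\theta_1/2)=V_2\tan(\theta_2/2)=V_3\tan(\theta_3/2).$$

The angles at one junction determine the ratios of the three volumes.

### C. The Swiss roll

The Swiss roll is isometric to a rectangle. With uniform density and the Neumann heat kernel, reflection turns the algorithm into a symmetric run on a torus, so Theorem 3 applies. For a straight cut at position $x$ across a rectangle of length $\ell$, equation (5) reads $\dot x=1/x-1/(\ell-x)$. It drives the cut to the middle of the roll.

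## V. Discussion

In the setting considered here, the link between diffusion maps and graph partitioning extends from objectives to algorithms. Lloyd's iteration descends the normalized cut by moving interfaces, and it needs at least order $1/h$ iterations to relabel a fixed fraction of the data.

Several questions remain. We have not proved uniqueness of the limit or integrality of the measures $\mu_{i,t}$. Curved manifolds and nonuniform densities are not treated. Proposition 1 gives no rate in the sample size. Finally, a random initial labeling need not have bounded $N_h$, and Theorem 3 describes such a run only once that bound is reached.

## Appendix

Throughout, $h$ is small. Constants $C$ do not depend on $h$ or $n$. They may depend on $\mathbb T$, $k$, $L$, $N_0$, the bounds on the weights, and a fixed time horizon. Error terms may also depend on fixed smooth test functions, unless their norms are displayed.

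We use three published results.

- **Serre [20].** If $B$ is a compactly supported Lipschitz field of positive semidefinite symmetric matrices on $\mathbb R^d$, then $\int(\det B)^{1/(d-1)}\le C_d\|\operatorname{div}B\|_1^{d/(d-1)}$.
- **De Philippis and Rindler [21].** If a $d\times d$ matrix-valued measure has a measure as its divergence, then its polar has rank at most $d-1$ almost everywhere for its singular part.
- **Allard [22].** A $(d-1)$-varifold with bounded first variation and almost everywhere positive upper $(d-1)$-density is rectifiable.

### A. Thin partitions

Let $\chi$ be $L$-thin. A translation of length at most $\varepsilon$ changes $\chi$ on a set of volume at most $C\varepsilon$. By the triangle inequality, and by differentiating the Gaussian,

$$\|\chi_i(\cdot+\varepsilon z)-\chi_i\|_1\le C\varepsilon(1+|z|),\qquad \|\nabla^ju_i\|_1\le C_j\varepsilon^{1-j}\quad(j\ge1).\tag{9}$$

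At distance $r$ from the centers of the balls, $|u_i-\chi_i|\le Ce^{-r/\varepsilon}$. If $Q$ ranges over a grid of cells with sides comparable to $\varepsilon$, then for each $b>0$,

$$\sum_Q\sup_Q|u_i-\chi_i|^b\le C_b\,\varepsilon^{1-d}.\tag{10}$$

Define
$$m_z(x)=\frac{c_h}2\sum_ia_i|\chi_i(x+\varepsilon z)-\chi_i(x)|,\qquad \bar m=\int e^{-|z|}m_z\,dz.$$
By (9), $\|\bar m\|_1\le C$. Since $\varepsilon\nabla u_i=\mathbb E[Y\chi_i(\cdot+\varepsilon Y)]$, we have the identities

$$\rho(x)=\mathbb E\,m_{Y-Y'}(x+\varepsilon Y'),\qquad A(x)=-2\,\mathbb E\big[Y\otimes Y'\,m_{Y-Y'}(x+\varepsilon Y')\big].$$

We will repeatedly drop the shift $\varepsilon y$ from an expression $\mathbb E[w\,m_z(x+\varepsilon y)]$ with random $(w,y,z)$. In each case, Gaussian decay shows that the measure $B\mapsto\mathbb E[|w|e^{2|y|}\mathbf 1_{z\in B}]$ has density at most $Ce^{-|z|}$. The resulting error, denoted by $\approx$, has two bounds.

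First, its integral against $\varphi$ is at most $C\varepsilon\|\nabla\varphi\|_\infty$. Second, for $s=r^2\in[\varepsilon^2,1]$, its convolution with $G_s$ is pointwise at most

$$\omega_s=C\frac\varepsilon r\,\eta_r*\bar m,\qquad\eta_r(x)=r^{-d}e^{-|x|/r}.$$

This follows from $|G_s(x+\varepsilon y)-G_s(x)|\le C(\varepsilon/r)e^{2|y|}\eta_r(x)$ on $\mathbb R^d$. Note that

$$\|\omega_s\|_1\le C\varepsilon/\sqrt s,\qquad\|\nabla\omega_s\|_1\le C\varepsilon/s.\tag{11}$$

Given $Y-Y'=\sqrt2z$, the mean of $Y\otimes Y'$ is $(I-z\otimes z)/2$. Hence

$$\rho\approx\mathbb E\,m_{\sqrt2Z},\qquad A\approx\mathbb E[(Z\otimes Z-I)\,m_{\sqrt2Z}].\tag{12}$$

Write $\rho_s,A_s,T_s$ for the convolutions of $\rho,A,T$ with $G_s$.

*Lemma 6:* For every unit vector $e$ and every $s\in[\varepsilon^2,1]$,

$$\tfrac34\operatorname{tr}A_s+\tfrac14\,e\cdot A_se\le\rho_s+\omega_s.\tag{13}$$

The constant in $\omega_s$ does not depend on $e$.

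*Proof:* Write $Z=Z_1e+Z^\perp$, and let $\phi$ be the standard normal density. Let $R$ have density $r^2\phi(r)$ on $\mathbb R$, and let $U$ be uniform on $[0,1]$, both independent of everything else. The pair $(UR,(1-U)R)$ has density $|a+b|\phi(a+b)$ on $\{ab>0\}$. Both of its marginals are standard normal.

Split $\sqrt2(Re+Z^\perp)=z'+z''$, where
$$z'=\sqrt2\,(URe+Z^\perp/2),\qquad z''=\sqrt2\,((1-U)Re+Z^\perp/2).$$
The triangle inequality gives $m_{z'+z''}(x)\le m_{z'}(x)+m_{z''}(x+\varepsilon z')$. By (12),

$$\rho+e\cdot Ae\approx\mathbb E[Z_1^2m_{\sqrt2Z}]=\mathbb E\,m_{z'+z''}\le\mathbb E\,m_{z'}+\mathbb E\,m_{z''}(\cdot+\varepsilon z')\approx2\,\mathbb E\,m_{z'}.$$

Now let $(Y,Y'')$ be jointly Gaussian standard vectors, with correlation 0 along $e$ and $3/4$ in each perpendicular direction. Then $Y-Y''$ has the law of $z'$. In the Hermite expansion of $\mathbb E[\chi_i(x+\varepsilon Y)\chi_i(x+\varepsilon Y'')]$, all terms are nonnegative. Those of degrees 0 and 1 sum to $u_i^2+\frac34h\,(|\nabla u_i|^2-(e\cdot\nabla u_i)^2)$. Consequently

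$$\mathbb E\,m_{z'}\approx\mathbb E\,m_{Y-Y''}(\cdot+\varepsilon Y'')\le\rho-\tfrac38(\operatorname{tr}A-e\cdot Ae).$$

Combine the two displays and convolve with $G_s$. The density bounds for the dropped shifts are uniform in $e$, by rotation invariance. ■

### B. Proof of Theorem 5

We may assume $\bar\mu\ne0$, since $0\le A\le2\rho I$ by Cauchy–Schwarz.

Let $\lambda_s$ be the smallest eigenvalue of $T_s$. At each point, take $e$ in (13) to be a top eigenvector of $A_s$. This gives

$$\lambda_s\ge-\omega_s,\qquad\operatorname{tr}A_s\le\rho_s+\tfrac13\lambda_s+\tfrac43\omega_s\le\tfrac43(\rho_s+\omega_s).\tag{14}$$

Testing (8) with fields $G_s*\xi$ gives

$$\|\operatorname{div}T_s\|_1\le C(1+\varepsilon/s).\tag{15}$$

*Step 1: a monotonicity estimate.* Let $q\in\{1,4/3\}$, and suppose that

$$\int_{\varepsilon^2}^1\|(\operatorname{tr}A_s-q\rho_s)_+\|_1\frac{ds}s\le C.\tag{16}$$

We claim that there is a function $\Lambda\ge0$ with

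$$\int\Lambda\rho\le C,\qquad\rho_s(x)\ge e^{-\Lambda(x)}\varepsilon^{q-1}s^{-q/2}\quad(2\varepsilon^2\le s\le1).\tag{17}$$

Since $A\ge0$ and $\nabla^2G_s\ge-G_sI/(2s)$,
$$\partial_s\rho_s=\operatorname{div}\operatorname{div}(T_s+A_s)\ge\operatorname{div}\operatorname{div}T_s-\frac{\operatorname{tr}A_s}{2s}.$$
Using $G_s=G_{s/2}*G_{s/2}$, we obtain

$$\partial_s\log(s^{q/2}\rho_s)\ge-C\,\frac{\eta_{\sqrt s}*b_s}{\rho_s},\qquad b_s=\frac{|\operatorname{div}T_{s/2}|}{\sqrt s}+\frac{(\operatorname{tr}A_{s/2}-q\rho_{s/2})_+}{s}.$$

On a cell $Q$ with sides comparable to $r=\sqrt s$, we have $\rho_s\ge C^{-1}r^{-d}\int_Q\rho$. Thus $\int_Q\rho/\rho_s\le Cr^d$, and $\eta_r*(\rho/\rho_s)\le C$. By (15) and (16),

$$\int\rho\int_{2\varepsilon^2}^1\frac{\eta_{\sqrt s}*b_s}{\rho_s}\,ds\,dx\le C\int_{2\varepsilon^2}^1\|b_s\|_1\,ds\le C.$$

It remains to bound the starting value. On a cell $Q$ of size $\varepsilon$, we have $\varepsilon\rho_{2\varepsilon^2}\ge\theta_Q/C$, where $\theta_Q=\varepsilon^{1-d}\int_Q\rho$. Also $\theta_Q\le C\sum_i\sup_Q|u_i-\chi_i|$. By (10),
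$$\int\rho\,\log_+\frac1{\varepsilon\rho_{2\varepsilon^2}}\le C\varepsilon^{d-1}\sum_Q\theta_Q^{1/2}\le C.$$
Integrating the differential inequality now proves (17).

*Step 2: concentration at an intermediate scale.* By (11) and (14), condition (16) holds for $q=4/3$. Taking $s=\varepsilon$ in (17) gives $\rho_\varepsilon\ge e^{-\Lambda}\varepsilon^{-1/3}$.

Comparison of the Gaussian kernels shows that $\rho_{2s}(x+2\sqrt s\,y)\ge2^{-d/2}e^{-|y|^2}\rho_s(x)$. Hence
$$\int\rho_{2\varepsilon}\log_+\frac{\varepsilon^{-1/3}}{\rho_{2\varepsilon}}=\int\rho(x)\,\mathbb E\log_+\frac{\varepsilon^{-1/3}}{\rho_{2\varepsilon}(x+2\sqrt\varepsilon\,Y)}\,dx\le\int(\Lambda+C)\rho\le C.$$
It follows that

$$\int_{\{\rho_{2\varepsilon}\le\varepsilon^{-1/6}\}}\rho_{2\varepsilon}\le\frac C{|\log\varepsilon|}.\tag{18}$$

*Step 3: improving the exponent to $q=1$.* At $s=2\varepsilon$, put
$$B=T_s+\omega_sI,\qquad \sigma=\rho_s+\omega_s,\qquad \ell=\lambda_s+\omega_s.$$
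The smallest eigenvalue of $B$ is $\ell\in[0,\sigma]$. By (14), the second largest eigenvalue of $A_s$ is at most $2\sigma/3$. All other eigenvalues of $B$ are therefore at least $\sigma/3$.

By (11) and (15), $\|B\|_1+\|\operatorname{div}B\|_1\le C$. Serre's inequality, applied to $B$ times a cutoff equal to one on a fundamental domain, yields
$$\int\sigma\,\ell^{1/(d-1)}\le C.$$
Where $\rho_{2\varepsilon}>\varepsilon^{-1/6}$, we have
$$\ell\le\sigma(\ell/\sigma)^{1/(d-1)}\le\varepsilon^{1/(6d-6)}\,\sigma\ell^{1/(d-1)}.$$
Elsewhere we use $\ell\le\sigma$, (11) and (18). Together these give $\int\ell\le C/|\log\varepsilon|$.

The smallest eigenvalue is a concave function of the matrix. So $\int\lambda_s\le\int\lambda_{2\varepsilon}\le\int\ell$ for $s\le2\varepsilon$. By (14), $(\operatorname{tr}A_s-\rho_s)_+\le\frac13(\lambda_s+\omega_s)+\omega_s$. Therefore

$$\|(\operatorname{tr}A_s-\rho_s)_+\|_1\le\frac C{|\log\varepsilon|}+\frac{C\varepsilon}{\sqrt s}\tag{19}$$

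for $\varepsilon^2\le s\le2\varepsilon$. The left side is nonincreasing in $s$, so (19) holds up to $s=1$. Integrating against $ds/s$ proves (16) for $q=1$.

*Step 4: the limit.* By (17) with $q=1$, and by uniform convergence of $\rho_s$ at fixed $s$,
$$\int\log_+\frac1{\sqrt s\,G_s*\bar\mu}\,d\bar\mu\le C\qquad(0<s\le1).$$
Fatou's lemma gives $\limsup_{s\to0}\sqrt s\,G_s*\bar\mu>0$ almost everywhere for $\bar\mu$. This limit vanishes wherever the $(d-1)$-density is zero. Hence $\bar\mu$ has positive upper $(d-1)$-density almost everywhere, and in particular it is singular.

Any subsequential limit of $A\,dx$ has the form $\hat A\bar\mu$. Here $\hat A\ge0$, and $\operatorname{tr}\hat A\le1$ by (19). By (8), the divergence of $(I-\hat A)\bar\mu$ is a finite measure. The theorem of De Philippis and Rindler shows that 1 is an eigenvalue of $\hat A$ almost everywhere. Thus $\hat A=\nu\otimes\nu$ for a unit vector $\nu$.

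By Allard's theorem, $\bar\mu$ is rectifiable with normal $\nu$. This determines $\hat A$, so the whole sequence converges. ■

### C. Estimates along the iteration

We treat both schemes together. Write $\delta f^n=f^{n+1}-f^n$, and define

$$\alpha^n=-\sum_ig_i^n\,\delta\chi_i^n,\qquad\beta^n=c_h\sum_ia_i^n(\delta u_i^n)^2,\qquad D^n=\frac1h\int\beta^n.$$

By (4), $\alpha^n\ge0$. Sums over $n$ cover a fixed bounded time interval, and so have at most $C\varepsilon^{-2}$ terms.

*Lemma 7:* The quantities $a_i^n$, $1/a_i^n$, $p_i^n$ and $E_i^n$ are bounded. For $n\ge1$, the partition $\chi^n$ is $C$-thin. For all $n\ge0$,
$$\|\delta u_i^n\|_2^2+\|\delta\chi_i^n\|_1+|\delta a_i^n|^2\le C\varepsilon.$$
Uniformly for $1\le m<m'$ within the time horizon,

$$N_h^{m'}+\sum_{m\le n<m'}\int(\alpha^n+\beta^n)\le N_h^m+o(1).\tag{20}$$

In particular, $\sum_n\|\delta u_i^n\|_2^2\le C\varepsilon$.

*Proof:* For the frozen scheme, expanding the quadratic energy gives $N_h^n-N_h^{n+1}=\int(\alpha^n+\beta^n)$.

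For k-means, the distortion does not increase. A partition with a null cluster has $\mathcal D\ge G_h(0)-k+1$, so by (1) no cluster vanishes. Separating the assignment step from the centroid step gives

$$N_h^n-N_h^{n+1}=\int\alpha^n+c_h\sum_iV_i^{n+1}\big\|\delta(u_i/V_i)^n\big\|_2^2.\tag{21}$$

*Volumes.* Let $\gamma(s)=\int\chi_i(1-G_s*\chi_i)$. This function is nondecreasing. The triangle inequality for translations gives $\gamma(j^2h)\le j\gamma(h)$ for integers $j\ge1$.

For k-means, $\gamma(h)\le\varepsilon N_0V_i$. Taking $j=\lfloor1/(2\varepsilon N_0)\rfloor$, we obtain
$$V_i/2\le\int\chi_i\,G_{j^2h}*\chi_i\le CV_i^2.$$
Thus $V_i\ge1/C$, which bounds the coefficients.

By (21), each centroid moves by $O(\sqrt\varepsilon)$ in one step. Its norm is $V_i^{-1/2}+O(\varepsilon)$. Hence $|\delta V_i|+\|\delta u_i\|_2\le C\sqrt\varepsilon$. In both schemes, $\|\chi_i-u_i\|_2^2\le\|\chi_i-u_i\|_1=2\gamma(h/2)\le C\varepsilon$. It follows that $\|\delta\chi_i\|_1=\|\delta\chi_i\|_2^2\le C\varepsilon$.

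*Thinness.* By (3), a point with $K^2\chi_j^n>3/4$ is assigned to cluster $j$. So $\chi^{n+1}$ is locally constant outside $\Gamma=\{\max_jK^2\chi_j^n\le3/4\}$.

The function $\sum_jK^2\chi_j^n(1-K^2\chi_j^n)$ is $C/\varepsilon$-Lipschitz and is at least $1/4$ on $\Gamma$. Its integral is at most $C\varepsilon$, since $\gamma(2h)\le2\gamma(h)$. A maximal $\varepsilon$-separated subset of $\Gamma$ therefore has at most $C\varepsilon^{1-d}$ points.

*An interpolation inequality.* For $m,n\ge1$, put
$$f=|u_i^m-u_i^n|,\qquad W=|u_i^m-\chi_i^m|+|u_i^n-\chi_i^n|.$$
At each point, either $f\ge1/2$ or $f\le W$. Thus $f\le2f^2+f^{3/4}W^{1/4}$. Hölder's inequality and (10) with $b=2/5$ give

$$\|u_i^m-u_i^n\|_1\le2\|u_i^m-u_i^n\|_2^2+C\varepsilon^{5/8}\|u_i^m-u_i^n\|_2^{3/4}.\tag{22}$$

*Dissipation.* By (22) and Young's inequality, $|\delta V_i|\le C\varepsilon^{1/8}\|\delta u_i\|_2+C\varepsilon^{17/8}$. Hence
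$$c_h\sum_n|\delta V_i^n|^2\le C\varepsilon^{1/4}\sum_n\int\beta^n+C\varepsilon^{5/4}.$$
The last term of (21) equals $c_h\sum_ia_i^{n+1}\|\delta u_i^n-a_i^n\,\delta V_i^n\,u_i^n\|_2^2$. Summing (21) first shows that $\sum_n\int\beta^n\le C$. The sum of these last terms then differs from $\sum_n\int\beta^n$ by $o(1)$. This proves (20). ■

The changing coefficients of k-means produce the term
$$X^n=\sum_i\big(p_i^n\,\delta u_i^n+e_i^n\,\delta a_i^n\big),$$
which vanishes for the frozen scheme. We control it after averaging in time, by a dyadic argument of the kind introduced by Young [23]. Let $J$ be the largest power of two with $J\le1/\varepsilon$. A bar over a sequence denotes its moving average over $J$ consecutive steps.

*Lemma 8:* We have
$$\sum_n\|X^n\|_1\le C\varepsilon^{-1/4},\qquad\sum_n\|\bar X^n\|_1\le C,\qquad\sum_{n,i}|\delta a_i^n|\,\|\delta e_i^n\|_1=o(1).$$

*Proof:* Fix a lag $j\le J$, and put $\theta=j\varepsilon$. Define
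$$y_n=\sum_i\|u_i^{n+j}-u_i^n\|_2^2,\qquad \ell_n=\sum_i\|u_i^{n+j}-u_i^n\|_1.$$
Lemma 7 gives $\sum_ny_n\le Cj^2\varepsilon$. By (22),
$$\ell_n\le C(y_n+\varepsilon^{5/8}y_n^{3/8}),\qquad\ell_n\min(1,\ell_n/\varepsilon)\le C(y_n+\varepsilon^{1/4}y_n^{3/4}).$$
Hölder's inequality in $n$ yields

$$\frac1j\sum_n\ell_n\le C\theta^{-1/4},\qquad\frac1j\sum_n\ell_n\min(1,\ell_n/\varepsilon)\le C\theta^{1/2}.\tag{23}$$

Let $(f,w)$ be $(p_i,u_i)$ or $(e_i,a_i)$, with functions measured in $L^1$. Then $f$ is bounded. Over the lag $j$, $f$ changes by at most $C\min(1,\ell_n/\varepsilon)$, and $w$ by at most $C\ell_n$. The first and third claims follow from (23) with $j=1$.

For the second, set $q_j^n=f^n(w^{n+j}-w^n)/j$. Then
$$\tfrac12(q_j^n+q_j^{n+j})-q_{2j}^n=\frac1{2j}(f^{n+j}-f^n)(w^{n+2j}-w^{n+j}).$$
Bound both increments using the larger of $\ell_n$ and $\ell_{n+j}$. By (23), the norms of the right side sum to at most $C(j\varepsilon)^{1/2}$. Iterating over $j=1,2,4,\dots,J/2$ gives $\sum_n\|\bar q_1^n-q_J^n\|_1\le C$. Finally, $\sum_n\|q_J^n\|_1\le C$ by (23). ■

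### D. First variation and local energy balance

Testing the scheme with deformations and localizing its energy are ideas from [12], [13]. Put
$$F^n(\xi)=\sum_i\int\chi_i^n\operatorname{div}(g_i^n\xi).$$
A tilde on $g^n$, $F^n$, $T^n$ or $A^n$ means that $\chi^n$ is replaced by $\chi^{n+1}$ throughout, while $a^n$ and $p^n$ are kept.

*Lemma 9:* For $n\ge1$,

$$F^n(\xi)=\int T^n:\nabla\xi-\sum_ip_i^n\int\chi_i^n\operatorname{div}\xi+O(\varepsilon\|\nabla^2\xi\|_\infty),\tag{24}$$

and the same holds for $\tilde F^n$ with $\tilde T^n$ and $\chi^{n+1}$. Moreover,

$$\tilde F^n(\xi)=2c_h\sum_ia_i^n\int\delta u_i^n\;\xi\cdot\nabla u_i^{n+1}+O(\varepsilon\sqrt{D^n}\,\|\nabla\xi\|_\infty).\tag{25}$$

The tensor $\tilde T^n$ satisfies (8) with $L=C(1+\sqrt{D^n})$.

*Proof:* For an indicator function $\chi$,
$$\int\chi\operatorname{div}\big((1-2K^2\chi)\xi\big)=\iint|\chi(x)-\chi(y)|\operatorname{div}_x\big(\xi(x)G_h(x-y)\big)\,dx\,dy.$$
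Put $y=x+\sqrt2\varepsilon Z$, symmetrize the term containing $\nabla G_h$, and expand $\xi(y)-\xi(x)$. After multiplying by $c_ha_i$ and summing, the result is
$$\int\mathbb E\big[(2I-Z\otimes Z)m_{\sqrt2Z}\big]:\nabla\xi+O(\varepsilon\|\nabla^2\xi\|_\infty).$$
Together with (12), this proves (24).

By (4), $\sum_i\int\chi_i^{n+1}\operatorname{div}(g_i^n\xi)=\int\operatorname{div}(\xi\min_ig_i^n)=0$. Since $\tilde g_i^n-g_i^n=-2c_ha_i^nK\delta u_i^n$,
$$\tilde F^n(\xi)=2c_h\sum_ia_i^n\int\delta u_i^n\;K(\xi\cdot\nabla\chi_i^{n+1}).$$
For $u=K\chi$, we may write
$$K(\xi\cdot\nabla\chi)(x)=-\int(\chi(y)-u(x))\operatorname{div}_y\big(\xi(y)G_{h/2}(x-y)\big)\,dy.$$
Cauchy–Schwarz gives
$$|K(\xi\cdot\nabla\chi)-\xi\cdot\nabla u|\le C\|\nabla\xi\|_\infty\sqrt{u(1-u)},\qquad\varepsilon|\nabla u|\le\sqrt{u(1-u)}.$$
Now $\int u_i(1-u_i)\le C\varepsilon$ and $\|\delta u_i^n\|_2^2\le C\varepsilon^3D^n$. This proves (25), and bounds its main term by $C\sqrt{D^n}\|\xi\|_\infty$.

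Finally, comparing $\chi_i$ with $u_i$ gives $|\int\chi_i\operatorname{div}\xi|\le C(\|\xi\|_\infty+\varepsilon\|\nabla\xi\|_\infty)$. On the torus, $\|\nabla\xi\|_\infty\le C\|\nabla^2\xi\|_\infty$. Hence (8) holds. ■

*Lemma 10:* For smooth $\varphi$ and $n\ge1$,

$$\int\varphi\,\delta\rho^n=-\int\varphi(\alpha^n+\beta^n)-h\tilde F^n(\nabla\varphi)+\int\varphi X^n+r^n,\qquad\sum_n|r^n|=o(1).\tag{26}$$

Here $\varphi$ may depend smoothly on the time $nh$. If $\varphi\ge0$ and $\xi$ is smooth, then

$$\int\varphi\alpha^n\ge-hF^n(\varphi\xi)-\frac h2\int\varphi\,\xi\cdot A^n\xi-C\varepsilon^3,\tag{27}$$

$$\int\varphi\beta^n\ge-h\tilde F^n(\varphi\xi)-\frac h2\int\varphi\,\xi\cdot\tilde A^n\xi-C\varepsilon^3\sqrt{D^n}.\tag{28}$$

*Proof:* We omit the index $n$. The definitions give the exact identity

$$\sum_ia_i\int\varphi\,\delta e_i=-\int\varphi(\alpha+\beta)+\sum_ip_i\int\varphi\,\delta\chi_i+c_h\sum_ia_i\int\big(\varphi\,\delta u_i-K(\varphi\,\delta\chi_i)\big)(1-2u_i).$$

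Taylor expansion of $\varphi$ yields
$$K(\varphi\,\delta\chi)=\varphi\,\delta u+h\nabla\varphi\cdot\nabla\delta u+\tfrac h2\Delta\varphi\,\delta u+\tfrac{h^2}2\nabla^2\varphi:\nabla^2\delta u+R,$$
with $\|R\|_1\le C\varepsilon^3\|\delta\chi\|_1\le C\varepsilon^4$.

Integrate by parts, using $\|\nabla^ju\|_\infty\le C\varepsilon^{-j}$. The last sum in the identity becomes
$$-2c_hh\sum_ia_i\int\delta u_i\,\nabla\varphi\cdot\nabla u_i+O\Big(\varepsilon\sum_i\|\delta u_i\|_2+\varepsilon^3\Big).$$
These errors sum over $n$ to $O(\sqrt\varepsilon)$. Replacing $\nabla u_i^n$ by $\nabla u_i^{n+1}$ costs $O(\varepsilon\|\delta u_i\|_2^2)$ after another integration by parts. By (25), what remains is $-h\tilde F(\nabla\varphi)$, up to errors with sum $o(1)$.

Replacing $\int\varphi\,\delta\chi_i$ by $\int\varphi\,\delta u_i$ costs $O(\varepsilon^3)$ per step. Adding the change in the weights and using Lemma 8 proves (26).

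For (28), use $(\delta u)^2\ge-2h\,\delta u\;\xi\cdot\nabla u^{n+1}-h^2(\xi\cdot\nabla u^{n+1})^2$ and (25).

For (27), transport $S_i^n$ by the flow of $\xi$ to obtain $S_i(\tau)$, and set $\Phi(\tau)=\sum_i\int_{S_i(\tau)}\varphi g_i^n$. The pointwise minimality (4) gives $\int\varphi\alpha\ge\Phi(0)-\Phi(h)$.

By (9), $\|g_i\|_1\le C/\varepsilon$ and $\|\nabla^jg_i\|_1\le C\varepsilon^{-j}$ for $1\le j\le3$. Therefore $\Phi'(0)=F(\varphi\xi)$, $|\Phi'''|\le C\varepsilon^{-3}$, and
$$\Phi''(0)=\sum_i\int\chi_i\varphi\;\xi\cdot\nabla^2g_i\,\xi+O(1/\varepsilon).$$
Differentiating the Gaussian shows that
$$\chi_i\nabla^2g_i=\frac{c_ha_i}h\,\mathbb E\big[(Z\otimes Z-I)\,\chi_i\,(1-\chi_i(\cdot+\sqrt2\varepsilon Z))\big].$$
Symmetrizing and using (12) gives $\Phi''(0)=h^{-1}\int\varphi\,\xi\cdot A\xi+O(1/\varepsilon)$. Taylor's formula proves (27). ■

### E. Proof of Theorems 3 and 4

We extract subsequences without relabeling, and use a diagonal argument over time horizons.

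*Step 1: the partitions.* Let $\Theta(u)=3u^2-2u^3$. Then $\|\Theta(u_i)-\chi_i\|_1\le C\varepsilon$ and
$$|\delta\Theta(u)|\le6u(1-u)|\delta u|+3|\delta u|^2.$$
By Cauchy–Schwarz and Lemma 7, over any range of steps,

$$\sum_n\int|\varphi|\,|\delta\Theta(u_i^n)|\le C\Big(h\sum_n\int\varphi^2\rho^n\Big)^{1/2}+C\varepsilon\|\varphi\|_\infty.\tag{29}$$

Taking $\varphi=1$ gives $\|\chi^h(t)-\chi^h(s)\|_1\le C(|t-s|^{1/2}+\varepsilon)$. Together with (9), this yields locally uniform convergence in $L^1$. The initial value is correct because $\|\delta\chi^0\|_1\le C\varepsilon$.

The weights converge locally uniformly. Let $\mu_{i,t}\,dt$ be a weak limit of $e_i^h\,dx\,dt$. Then $p_i^h\to p_i$ weak-* in $L^\infty$.

By (12), applied to one phase, and by lower semicontinuity of difference quotients, each $\varphi\ge0$ satisfies

$$\liminf\int\varphi\,e_i^h(t)\ge\sqrt{\pi/2}\;\mathbb E\int\varphi\,|Z\cdot\nabla\chi_i(t)|=\int\varphi\,|\nabla\chi_i(t)|.\tag{30}$$

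Passing to the limit in (29) gives $|\iint\chi_i\,\partial_t\varphi|\le C\|\varphi\|_{L^2(\mu)}$ for compactly supported $\varphi$. This proves (a). It also shows that the space-time derivative $D\chi_i$ is absolutely continuous with respect to $\mu$.

*Step 2: convergence at fixed times.* Fix a smooth $\varphi(x)$, and put $y^n=\int\varphi\rho^n$. By (24), (26) and Lemma 8, the variation of $\bar y$ is bounded, and that of $y$ is at most $C\varepsilon^{-1/4}$. Thus
$$h\sum_n|y^n-\bar y^n|\le CJh\varepsilon^{-1/4}\to0.$$
Apply Helly's theorem to a countable dense family of functions $\varphi$. We obtain $\rho^h(t)\,dx\rightharpoonup\mu_t$ for a.e. $t$. For the frozen scheme $X^n=0$, so $y$ itself has bounded variation, and the convergence holds for every $t$.

*Step 3: rectifiability.* Let $D^h(t)=D^{n-1}$ for $(n-1)h\le t<nh$. Its time integral is bounded. By Fatou's lemma, a.e. $t>0$ has a subsequence along which $D^h(t)$ is bounded.

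Along any such subsequence, Lemmas 7 and 9 allow us to apply Theorem 5 to $\chi^n$ with the weights $a^{n-1}$. These differ from $a^n$ by $o(1)$. We obtain (b), and also $A^h(t)\,dx\rightharpoonup\nu\otimes\nu\,\mu_t$ along that subsequence.

This limit is determined by $\mu_t$, and the set $\{D^h>M\}$ has measure at most $C/M$. By bounded convergence,
$$A^h\,dx\,dt\rightharpoonup\nu\otimes\nu\,\mu.$$

*Step 4: velocity and dissipation.* Let $F_t(\xi)$ denote the left side of (6). By (24), both $h\sum_nF^n(\xi)$ and $h\sum_n\tilde F^n(\xi)$ converge to $\int F_t(\xi)\,dt$, over any bounded time interval.

Cauchy–Schwarz in (25) gives
$$\Big|\int F_t(\xi)\,dt\Big|\le C\|\nu\cdot\xi\|_{L^2(\mu)}.$$
The Riesz representation theorem provides a normal field $v$ satisfying (6).

Sum (27) and (28) over the steps between times $s$ and $t$. Pass to the limit, and then let $\xi\to v$ in $L^2(\mu)$. Each inequality contributes one half of the right side in

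$$\liminf\sum_n\int\varphi(\alpha^n+\beta^n)\ge\int_s^t\!\!\int\varphi|v|^2\,d\mu\qquad(\varphi\ge0).\tag{31}$$

With (20), this proves (e) and completes (c). For fixed points, $\alpha^n=\beta^n=0$, and so $v=0$.

*Step 5: transport.* Let $\varphi$ be smooth and compactly supported in $t>0$. By Lemma 8,
$$\sum_n\int\varphi X^n=\sum_n\int\varphi\bar X^n+O(Jh\varepsilon^{-1/4}),$$
and the sum on the right is at most $C\|\varphi\|_\infty$ in absolute value. Summing (26) therefore gives

$$\Big|\int(\partial_t\varphi+v\cdot\nabla\varphi)\,d\mu\Big|\le C\|\varphi\|_\infty.\tag{32}$$

This is the first part of (d). By approximation, it holds for $C^1$ test functions.

Let $\Sigma=\{f=0\}$ be a piece of a $C^1$ hypersurface in space-time, with $Df\ne0$. Test (32) with $\varphi\,b\tanh(f/b)$ and let $b\to0$. Dominated convergence gives $\int_\Sigma\varphi\,(1,v)\cdot Df\,d\mu=0$. Thus $(1,v)$ is tangent to $\Sigma$ almost everywhere for $\mu$.

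By De Giorgi's structure theorem, $D\chi_i$ is concentrated on countably many such hypersurfaces and is normal to them. Since $|D\chi_i|\ll\mu$, we conclude that $(1,v)\cdot D\chi_i=0$. This proves (d), and with it Theorem 3.

*Step 6: Brakke's inequality.* For the frozen scheme, sum (26) between times $s$ and $t$, with $X^n=0$. Steps 2 and 4 and inequality (31) give (7).

If the initial partition is fixed and has finite perimeter, (30) gives $\mu_0\ge\sum_ia_i|\nabla\chi_i^0|$. By (2) and the monotonicity of $N_h$, the total mass of $\mu_0$ is at most that of the right side. The two measures are therefore equal. This proves Theorem 4. ■
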